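# The Exact Convergence Condition and Error of a Smoothing Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine exactly when the concave smoothing scheme of Abdallah, Haddou and Migot converges for the absolute value equation $Ax-|x|=b$ in $\mathbb R^N$, $N\ge2$. The scheme involves a smoothing function $\theta$, a parameter $r\searrow0$ and a relaxation $g(r)\to0$. Its global minimizers were known to have error $O(g(r))$ when $g(r)/r\to\infty$. We replace this hypothesis by a condition that is necessary and sufficient for convergence on all solvable equations. To first order, it reads $\theta(g(r)/r)>(N-2)/(N-1)$. A second condition is necessary and sufficient for convergence at almost every $b$ for which a solution exists. Under the first condition, for strictly concave $\theta$, $N\ge3$ and $b\neq0$, the error has exactly the order of $g(r)$. The best order for a scheme that always converges is then $r$. For almost every such $b$, exponential smoothing allows an error smaller than every power of $r$.

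**Keywords :** absolute value equation ; smoothing function ; concave minimization ; complementarity ; error estimate

**AMS Subject Classification :** 90C33 ; 90C26 ; 90C31 ; 65K05

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ with $N\ge2$, we look for a vector $x\in\mathbb R^N$ satisfying

$$Ax-|x|=b, \tag{AVE}$$

where the absolute value is taken componentwise. This problem is NP-hard and equivalent to the linear complementarity problem [10, 11]. A survey is given in [7].

Without assumptions on $A$, a standard approach is concave minimization. Mangasarian [9] gave an exact reformulation with a piecewise linear objective. Abdallah, Haddou and Migot [1] used the functions $\theta$ of [6, 12] to build smooth concave programs $(P_r)$, whose constraints are relaxed by an amount $g(r)\to0$. They assume that $g(r)/r\to\infty$ and that a bound on some solution is known. Their main results state that limit points of global minimizers solve (AVE) [1, Theorem 3.5], with error $O(g(r))$ [1, Theorem 4.4]. This estimate never reaches the order $r$.

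Later work has gone in two directions. Zamani and Hladík [18] and Xie, Qi and Han [16] bound the distance to the solution set by the residual. A local bound of this kind also follows from Robinson [14]. Other formulations and algorithms are analysed in [2, 4, 15, 17], where convergence to a solution rests on structural assumptions such as monotonicity or regularity. To our knowledge, none of these works decides which parameters make $(P_r)$ converge, or bounds its error from below.

Our aim is to settle both questions. Theorem 3.2 gives a necessary and sufficient condition for convergence. For global minimizers and the two standard smoothing functions, it takes the following form. The inequalities in the last row must hold for every $c>0$ when $r$ is small.

| | all solvable equations | almost every $b$, if solvable |
|---|---|---|
| $\theta^1(t)=t/(1+t)$ | $(g(r)-(N-2)r)/r^2\to+\infty$ | $g(r)/r^2\to+\infty$ |
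| $\theta^2(t)=1-\exp(-t)$ | $g(r)/r\ge\ln(N-1)+\exp(-c/r)$ | $g(r)/r\ge\exp(-c/r)$ |

The theorem contains both main results of [1]. It needs no known bound on a solution, and it also covers approximately optimal vertices. For small $r$, one linear system turns such a vertex into an exact solution.

For strictly concave $\theta$ and $N\ge3$, more is true of any scheme that converges on all solvable equations. Its global minimizers become exactly complementary, and their error is at least $g(r)$ whenever $b\ne0$. We also find the best constant in the upper estimate when (AVE) is uniquely solvable for every $b$.

We refine the comparison of objective values made in [1] and combine it with the finiteness of the set of vertices. The latter argument comes from the exactness results for concave approximations of the zero norm on a fixed polyhedron [8, 3, 13]. As in [1], the convergence theorems assume control of the global optimal value, and they give no polynomial-time algorithm.

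Section 2 describes the programs and their vertices. Section 3 treats convergence and Section 4 the error. Section 5 draws algorithmic consequences, and Section 6 gives two examples.

## 2 The Concave Minimization Programs

We write $\|\cdot\|$ for the maximum norm, $S$ for the solution set of (AVE) and $d_S$ for the distance to $S$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $w:=|A|e+e$. For $z=(u,v)\in\mathbb R^{2N}$, set

$$x(z):=u-v,\qquad Lz:=A(u-v)-(u+v).$$

As in [1], the function $\theta:\mathbb R_+\to[0,1)$ is $C^1$, concave and non-decreasing, with $\theta(0)=0$ and $\theta(t)\to1$ as $t\to\infty$. It follows that $\theta$ is subadditive, that $\theta'>0$, and that $\theta'(t)\to0$ as $t\to\infty$. We put $\tau:=1-\theta$.

For $M\in(0,+\infty]$ and $g\ge0$, let

$$C(g):=\{z=(u,v)\ :\ |Lz-b|\le gw,\ \ u+v\ge ge,\ \ 0\le u,v\le Me\}.$$

We study

$$\min_{z\in C(g(r))}\ F_r(z):=\sum_{j=1}^{2N}\theta(z_j/r). \tag{$P_r$}$$

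For finite $M$, this is the program of [1] up to an additive constant. We only assume that $g(r)>0$ and $g(r)\to0$ as $r\searrow0$. We often write $g$ for $g(r)$, and

$$\lambda:=g(r)/r.$$

For $z\ge0$, let $s(z)$ be the number of positive entries. Let $m(z)$ be the number of indices with $u_iv_i>0$, and $k(z)$ the number of *zero pairs* $u_i=v_i=0$. Then

$$s(z)+k(z)=N+m(z). \tag{1}$$

The point $z$ is *complementary* if $m(z)=0$. With $x=x(z)$, we have

$$Ax-|x|-b=(Lz-b)+2\min(u,v). \tag{2}$$

Hence, for $z\in C(0)$, the number $m(z)$ counts the equations violated by $x(z)$. In particular, $x(z)\in S$ if and only if $z$ is complementary.

The first two lemmas are variants of Lemmas 3.4 and 3.2 of [1].

**Lemma 2.1.**

*(i) If $x^*\in S$ and $\max(\|x^*\|,g)\le\min(K,M)$, then $C(g)$ contains a point where $F_r\le N\theta(K/r)$.*

*(ii) Let $p\in C(0)$, and let $p^g$ be obtained by replacing each zero pair of $p$ by $(g,0)$. If $g$ is at most $M$ and at most every positive entry of $p$, then $p^g\in C(g)$ and*

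$$F_r(p^g)\le s(p)+k(p)\theta(\lambda).$$

*Proof.* (i) Replace each component of $x^*$ of modulus less than $g$ by $\pm g$, keeping its sign if it is non-zero. The resulting vector $y$ satisfies $\|y-x^*\|\le g$, so $|Ay-|y|-b|\le gw$. Its positive and negative parts form the required point.

(ii) We have $|L(p^g-p)|\le gw$, and the other constraints are clear. The inequality follows from $\theta<1$. □

**Lemma 2.2.** *Let $z\in C(g)$, $p\ge0$ and $a>0$. If $z_j\ge a$ whenever $p_j>0$, then*

$$F_r(z)\ge s(p)\theta(a/r)+k(p)\theta(\lambda).$$

*Proof.* Each entry in the support of $p$ contributes at least $\theta(a/r)$. On a zero pair of $p$, the entries of $z$ contribute $\theta(u_i/r)+\theta(v_i/r)\ge\theta((u_i+v_i)/r)\ge\theta(\lambda)$. □

The next two lemmas use standard arguments from concave and parametric programming.

**Lemma 2.3.** *On a non-empty polyhedron $Q\subset\mathbb R^{2N}_+$, the function $F_r$ attains its minimum at a vertex. Every minimizer lies in the convex hull of a set of vertices such that $F_r$ is constant on this hull. If $\theta$ is strictly concave, every minimizer is a vertex.*

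*Proof.* Write $z\in Q$ as $\sum_l\mu_lz^l+d$, with vertices $z^l$, positive weights of sum one, and a recession direction $d\ge0$. Then

$$F_r(z)\ge F_r\Big(\sum_l\mu_lz^l\Big)\ge\sum_l\mu_lF_r(z^l),$$

and the first inequality is strict unless $d=0$. This proves the first claim. It also shows that a minimizer lies in the relative interior of the hull of its $z^l$. A concave function that is minimal at a relative interior point is constant. Under strict concavity, the hull must be a single point. □

**Lemma 2.4.** *There are a constant $\Gamma$ depending only on $A$, and constants $g_0,\gamma>0$ depending on $(A,b,M)$, with the following property. For $0<g\le g_0$, every vertex of $C(g)$ has the form*

$$z=p+gq,$$

*where $p$ is a vertex of $C(0)$, $\|q\|\le\Gamma$, and all positive entries of $p$ and $q$ are at least $\gamma$. Such a $p$ is obtained by setting $g=0$ in any $2N$ linearly independent constraints active at $z$.*

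*Proof.* Write $C(g)=\{z:Gz\le h+gh'\}$. The matrix $G$ and the vector $h'$ depend only on $A$, except that some rows are absent when $M=\infty$. For each set $B$ of $2N$ independent rows, put $p_B=G_B^{-1}h_B$ and $q_B=G_B^{-1}h'_B$. There are finitely many such sets, which gives $\Gamma$ and $\gamma$.

The set $J_B=\{g\ge0:p_B+gq_B\in C(g)\}$ is a closed interval, possibly empty. Choose $g_0>0$ smaller than all positive endpoints of these intervals. If $J_B$ meets $(0,g_0]$, then it contains $0$, so $p_B$ is a vertex of $C(0)$. □

To allow inexact minimization, fix a tolerance $\delta(r)\ge0$. Let $X_r$ consist of all global minimizers of $(P_r)$, together with all vertices of $C(g(r))$ whose value is within $\delta(r)$ of the minimum. The setting of [1] is $\delta=0$.

If $C(0)\neq\emptyset$, the lemmas show that the sets $X_r$ are non-empty and uniformly bounded for small $r$. A *limit point* is a limit of points $z^n\in X_{r_n}$ with $r_n\to0$. It belongs to $C(0)$.

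## 3 Convergence

We call the data $(A,b,M)$ *solvable* if some $x^*\in S$ satisfies $\|x^*\|\le M$. For $2\le\sigma\le N$, let $\mathcal D_\sigma$ be the class of solvable data for which every non-complementary point of $C(0)$ has at least $\sigma$ positive entries.

The class $\mathcal D_2$ consists of all solvable data. At the other end, call $b$ *generic* if it is not a linear combination of $N-1$ columns of $L$. For each $A$, this excludes only finitely many proper subspaces. Solvable data with generic $b$ belong to $\mathcal D_N$.

The relevant condition on $(\theta,g,\delta)$ is the following.

**Condition $(H_\sigma)$.** For all $0<a<K$ and all sufficiently small $r$,

$$\sigma\,\theta(a/r)+(N+1-\sigma)\,\theta(g(r)/r)>N\theta(K/r)+\delta(r). \tag{3}$$

We first show that it cannot be weakened.

**Lemma 3.1.** *If $(H_\sigma)$ fails, there are data in $\mathcal D_\sigma$ with a non-complementary limit point. Here $M$ may be any sufficiently large number, or $+\infty$. If $\sigma=N$, solvability and the existence of such a limit point persist for all $b$ in an open set.*

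*Proof.* There are $0<a<K$ and $r_n\to0$ such that (3) fails at every $r_n$. Split $\{2,\dots,N\}$ into sets $Z$ and $J$ with $|Z|=N+1-\sigma\ge1$ and $|J|=\sigma-2$. Choose $\alpha\in(0,1)$ with $T:=a/(1-\alpha)>K$, and let $M>T+a$. Consider the equation

$$\alpha x_1-|x_1|=-a,\qquad x_1-|x_i|=0\ \ (i\in Z),\qquad x_1-|x_i|=-a/2\ \ (i\in J).$$

With $\xi=u_1-v_1$, the system $Lz=b$ reads

$$u_1+v_1=a+\alpha\xi,\qquad u_i+v_i=\xi\ \ (i\in Z),\qquad u_i+v_i=\xi+a/2\ \ (i\in J).$$

Thus $\xi\ge0$ on $C(0)$. The solutions of (AVE) are given by $x_1=T$, $|x_i|=T$ on $Z$ and $|x_i|=T+a/2$ on $J$. They lie in the box, and all their components have modulus greater than $K$.

A non-complementary point with $\xi>0$ has no zero pair, so it has at least $N+1$ positive entries. If $\xi=0$, then $u_1=v_1=a/2$, and there are at least $2+|J|=\sigma$ positive entries. Hence the data belong to $\mathcal D_\sigma$.

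Let $p\in C(0)$ have first pair $(a/2,a/2)$, pairs $(a/2,0)$ on $J$ and zero pairs on $Z$. For small $g$, the point $p^g$ lies on the face of $C(g)$ defined by $(u_i,v_i)=(g,0)$ for $i\in Z$. Its value is at most the left side of (3). By Lemma 2.3, for $r=r_n$ and large $n$, this face has a vertex $\hat z^n$ with

$$F_{r_n}(\hat z^n)\le N\theta(K/r_n)+\delta(r_n). \tag{4}$$

Suppose that all limit points are complementary. Then, for large $n$, each pair of a minimizer of $(P_{r_n})$ has an entry greater than $K$. The optimal value is therefore at least $N\theta(K/r_n)$, and (4) gives $\hat z^n\in X_{r_n}$. But any limit of a subsequence of $\hat z^n$ has zero pairs on $Z$, so it does not give a solution. This is a contradiction.

Finally, let $\sigma=N$ and $Z=\{2\}$, and replace $b$ by a nearby vector $b'$. The first equation gives $x_1=-b_1'/(1-\alpha)$ or $x_1=b_1'/(1+\alpha)$. The second value is excluded by $|x_2|=x_1-b_2'$. So solutions still exist, lie in the box, and have all components of modulus greater than $K$. Taking $\xi=b_2'$ gives a point of $C(0)$ with the same support as $p$ and entries at most $a$. The preceding argument then applies unchanged. □

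We can now prove the main theorem.

**Theorem 3.2.** *Let $2\le\sigma\le N$. The following statements are equivalent.*

*(a) Condition $(H_\sigma)$ holds.*

*(b) For all data in $\mathcal D_\sigma$, every limit point $\bar z$ satisfies $x(\bar z)\in S$.*

*(c) For all data in $\mathcal D_\sigma$, there is $r_0>0$ such that*

$$d_S(x(z))\le2\Gamma g(r)\qquad\text{for all } r\le r_0 \text{ and } z\in X_r.$$

*When they hold, for data in $\mathcal D_\sigma$ and small $r$, every vertex $z=p+gq\in X_r$, written as in Lemma 2.4, satisfies $x(p)\in S$.*

*Proof.* Statement (c) implies (b) because $S$ is closed, and (b) implies (a) by Lemma 3.1.

Assume (a). Fix data in $\mathcal D_\sigma$ and a solution $x^*$ with $\|x^*\|\le M$. Put $a=\gamma/4$ and choose $K>\max(a,\|x^*\|)$. Take $r$ so small that (3) holds, $g\le\min(g_0,M,a)$ and $\Gamma g\le a$.

We claim the following. Let $z\in X_r$ and $p\in C(0)$ satisfy $\|z-p\|\le\Gamma g$, and let all positive entries of $p$ be at least $\gamma/2$. Then $p$ is complementary.

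If not, then $s(p)\ge\sigma$, and $s(p)+k(p)\ge N+1$ by (1). Moreover, $z_j\ge a$ on the support of $p$. Since $\theta(a/r)\ge\theta(\lambda)$, Lemma 2.2 and (3) give

$$F_r(z)\ge\sigma\theta(a/r)+(N+1-\sigma)\theta(\lambda)>N\theta(K/r)+\delta(r).$$

By Lemma 2.1(i), this contradicts $z\in X_r$.

The claim applies to each vertex $p+gq\in X_r$. This proves the last assertion, and also (c) for vertices.

Any other $z\in X_r$ is a minimizer. Write it as $\sum_l\mu_l(p^l+gq^l)$ by Lemmas 2.3 and 2.4. The midpoint of any two of these vertices is also a minimizer. By the claim, every $(p^l+p^{l'})/2$ is complementary. Hence $p=\sum_l\mu_lp^l$ is a complementary point of $C(0)$, and $\|x(z)-x(p)\|\le2\Gamma g$. □

Thus $(H_2)$ is necessary and sufficient for convergence on all solvable data. By the last part of Lemma 3.1, $(H_N)$ is necessary and sufficient for convergence for every $(A,M)$ and almost every $b$ that gives solvable data. We now make these conditions explicit.

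**Corollary 3.3.** *Put $\nu=N+1-\sigma$.*

*(i) Condition $(H_\sigma)$ holds if $\limsup_{r\searrow0}[\nu\tau(\lambda)+\delta(r)]<1$. It fails if this upper limit exceeds $1$.*

*(ii) For $\theta^1$ and $\delta=0$, it holds if and only if $(g(r)-(N-\sigma)r)/r^2\to+\infty$.*

*(iii) For $\theta^2$ and $\delta=0$, it holds if and only if, for every $c>0$, we have $\lambda\ge\ln\nu+\exp(-c/r)$ for all small $r$.*

*Proof.* Inequality (3) can be written as

$$1-\nu\tau(\lambda)-\delta(r)>\sigma\tau(a/r)-N\tau(K/r). \tag{5}$$

The right side tends to zero, which proves (i).

For (ii), put $y=\lambda-(N-\sigma)$. The left side of (5) equals $y/(y+\nu)$ and has the sign of $y$. For $y>0$, it lies between $\min(y,1)/(1+\nu)$ and $y$. The right side divided by $r$ tends to $\sigma/a-N/K$, which can be arbitrarily large. So the condition is $y/r\to+\infty$.

For (iii), put $y=\lambda-\ln\nu$. The left side equals $1-\exp(-y)$ and has the sign of $y$. For $y>0$, it lies between $\min(y,1)/2$ and $y$. The right side is equivalent to $\sigma\exp(-a/r)$, and $a>0$ is arbitrary. □

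The setting of [1] is the case where the upper limit in (i) equals zero.

The next theorem describes the limit points, whether or not the equation is solvable. It strengthens [1, Theorem 3.6], which states that they are not complementary when $S=\emptyset$. We use the condition

$$\tau(a/r)=o(\tau(g(r)/r))\quad\text{for every }a>0. \tag{6}$$

It holds whenever $\lambda$ is bounded. For $\theta^1$ and $\theta^2$, it holds for every $g$.

**Theorem 3.4.** *Let $\delta=0$, $C(0)\ne\emptyset$ and $\limsup_{r\searrow0}(N-1)\tau(\lambda)<1$. Every limit point minimizes the number $m$ of violated equations over $C(0)$. If (6) holds, it also maximizes $k$ among the minimizers of $m$. For solvable data, it then gives a sparsest solution among those of norm at most $M$.*

*Proof.* Let $\bar z$ be a limit point, let $a>0$ be smaller than its positive entries, and let $p\in C(0)$. Compare the minimizers converging to $\bar z$ with $p^g$. Lemmas 2.1(ii) and 2.2, together with (1), give

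$$m(\bar z)-m(p)\le(k(\bar z)-k(p))\,\tau(\lambda)+2N\tau(a/r)$$

along a sequence $r\to0$. If $m(\bar z)>m(p)$, then $k(\bar z)\le N-1$ and the right side is eventually less than $1$, which is impossible. If $m(\bar z)=m(p)$ and $k(\bar z)<k(p)$, then $\tau(\lambda)\le2N\tau(a/r)$, contrary to (6). □

## 4 Error Estimate

Throughout this section, $\delta=0$ and $\theta$ is strictly concave, as $\theta^1$ and $\theta^2$ are. We write $x^r=x(z)$ for an arbitrary minimizer $z$ of $(P_r)$.

Lemma 4.1 of [1] estimates the products $u_iv_i$. We show that they vanish.

**Proposition 4.1.** *Let the data belong to $\mathcal D_\sigma$ and let $(H_\sigma)$ hold. Assume that $\liminf_{r\searrow0}\lambda>0$ or that $b$ is generic. Then, for small $r$, every minimizer of $(P_r)$ is complementary.*

For $\sigma<N$, the assumption $\liminf\lambda>0$ is automatic, because Corollary 3.3(i) gives $\limsup\tau(\lambda)\le1/2$.

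*Proof.* By Lemma 2.3 and Theorem 3.2, a minimizer has the form $z=(u,v)=p+gq$ with $p$ complementary. Let $a=\gamma/2$, and take $r$ so small that $\Gamma g\le a$ and $g\le\min(\gamma,M)$. Then

$$0\ge F_r(z)-F_r(p^g)=E_1+E_2+E_3,$$

where:

- $E_1$ sums $\theta(z_j/r)-\theta(p_j/r)$ over the support of $p$;
- $E_2$ sums $\theta(z_j/r)$ over the zero entries in the non-zero pairs of $p$;
- $E_3$ sums $\theta(u_i/r)+\theta(v_i/r)-\theta(\lambda)$ over the zero pairs of $p$.

All terms of $E_2$ and $E_3$ are non-negative. The sum $E_1$ has at most $N$ terms, and all its arguments are at least $a/r$. Therefore

$$|E_1|\le N\min\{\tau(a/r),\ \Gamma\lambda\theta'(a/r)\}=o(\min(1,\lambda)). \tag{7}$$

Suppose that $u_iv_i>0$ for some $i$. Every positive entry of $z$ outside the support of $p$ is at least $\gamma g$. If $i$ is not a zero pair of $p$, concavity and monotonicity give

$$E_2\ge\theta(\gamma\lambda)\ge\theta(\gamma)\min(1,\lambda).$$

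If $i$ is a zero pair of $p$, then $s(p)\le N-1$, so $b$ is not generic. Hence $\lambda\ge\lambda_0>0$ for small $r$. The function $\theta(t)+\theta(t')-\theta(t+t')$ is non-decreasing in each variable. Using $u_i+v_i\ge g$ and strict concavity, we obtain

$$E_3\ge2\theta(\gamma\lambda_0)-\theta(2\gamma\lambda_0)>0.$$

In both cases, (7) gives $E_1+E_2+E_3>0$ for small $r$, a contradiction. □

Let $D$ range over the diagonal matrices with diagonal entries $\pm1$. When all the matrices $A-D$ are invertible, set

$$\kappa(A):=\max_D\big\|\,|(A-D)^{-1}|\,w\,\big\|.$$

This is a weighted form of the condition number of Zamani and Hladík [18].

**Theorem 4.2.** *Under the assumptions of Proposition 4.1, let $b\ne0$. Then, for small $r$,*

$$g(r)\le d_S(x^r)\le2\Gamma g(r).$$

*If all the matrices $A-D$ are invertible, then $2\Gamma$ can be replaced by $\kappa(A)$.*

*Proof.* Let $z$ be a minimizer, and suppose that all the inequalities $|Lz-b|\le gw$ are strict. If $u_i+v_i>g$ for some $i$, a positive entry of this pair can be decreased slightly. This preserves feasibility and lowers $F_r$. Hence $u+v=ge$, so $|Lz|\le gw$ and $|b|\le2gw$. This is false for small $r$.

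Thus $|(Lz-b)_i|=gw_i$ for some $i$. By Proposition 4.1 and (2), every $x^*\in S$ satisfies

$$gw_i=\Big|\big(A(x^r-x^*)\big)_i-\big(|x_i^r|-|x_i^*|\big)\Big|\le w_i\|x^r-x^*\|.$$

This proves the lower bound. The upper bound is Theorem 3.2(c).

For the last claim, write $z=p+gq$ and $\bar x=x(p)\in S$. Let $D$ be the sign matrix of $x^r$. Once $2\Gamma g<\gamma$, the non-zero components of $\bar x$ have the same signs as those of $x^r$. Hence $D\bar x=|\bar x|$ and $(A-D)(x^r-\bar x)=Lz-b$. It follows that $\|x^r-\bar x\|\le\kappa(A)g$. □

**Corollary 4.3.** *Let $N\ge3$ and $c_N:=\theta^{-1}\big(\frac{N-2}{N-1}\big)$. If the scheme converges on all solvable data, then for all solvable data with $b\ne0$,*

$$\liminf_{r\searrow0}\ d_S(x^r)/r\ge c_N.$$

*For every $c>c_N$, the choice $g(r)=cr$ converges on all solvable data, with error $O(r)$.*

*Proof.* Convergence implies $(H_2)$, so $\liminf\lambda\ge c_N$ by Corollary 3.3(i). Now apply Theorem 4.2. The second claim follows from Corollary 3.3(i) and Theorem 3.2. □

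We have $c_N=N-2$ for $\theta^1$ and $c_N=\ln(N-1)$ for $\theta^2$.

For solvable data with generic $b$, much smaller relaxations work. Corollary 3.3 allows $g(r)=r^\beta$ with $0<\beta<2$ for $\theta^1$, and $g(r)=\exp(-1/\sqrt r)$ for $\theta^2$. By Theorem 4.2, the error has exactly these orders.

We finish with the constant. Recall that (AVE) has a unique solution $x^*(b)$ for every $b$ if and only if every matrix in the interval $[A-I,A+I]$ is invertible [7, Theorem 3].

**Theorem 4.4.** *Assume that (AVE) has a unique solution for every $b$. Let $M=\infty$, let $(H_2)$ hold, and assume $\liminf\lambda>0$, which is automatic for $N\ge3$. Then*

$$\sup_{b\ne0}\ \limsup_{r\searrow0}\ \frac{\|x^r-x^*(b)\|}{g(r)}=\kappa(A).$$

*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, choose $D$ and a row $i$ attaining $\kappa=\kappa(A)$. There is a vector $\rho$ with $|\rho|\le w$ such that $y^*:=D(A-D)^{-1}\rho$ satisfies $y_i^*=-\kappa$ and $\|y^*\|\le\kappa$.

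Fix $R>1$. Let $\xi_i=1$ and $\xi_j=2R+1$ for $j\ne i$. Put $x^*=D\xi$ and $b=(A-D)x^*\ne0$.

For small $r$, the minimizer is complementary and $x^r=D(\xi+gy)$ with $\|y\|\le\kappa$. The vector $D(\xi+gy^*)$ has residual $g\rho$, so its positive and negative parts are feasible. Optimality gives

$$\theta\Big(\frac{1+gy_i}{r}\Big)-\theta\Big(\frac{1-g\kappa}{r}\Big)\le\sum_{j\ne i}\Big[\theta\Big(\frac{\xi_j+gy_j^*}{r}\Big)-\theta\Big(\frac{\xi_j+gy_j}{r}\Big)\Big].$$

When $g\kappa\le1$, the mean value theorem and the monotonicity of $\theta'$ yield

$$(y_i+\kappa)\,\theta'(2/r)\le2(N-1)\kappa\,\theta'(2R/r). \tag{8}$$

We have $\liminf_{t\to\infty}\theta'(Rt)/\theta'(t)\le1/R$. Otherwise, for some $t_0>0$,

$$\tau(Rt_0)=R\int_{t_0}^\infty\theta'(Rt)\,dt\ge\int_{t_0}^\infty\theta'(t)\,dt=\tau(t_0),$$

although $\tau$ is strictly decreasing. Hence (8) gives $\limsup_{r\searrow0}(-y_i)\ge\kappa(1-2(N-1)/R)$. Letting $R\to\infty$ completes the proof. □

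## 5 Algorithm

Take a sequence $r_n\to0$ with $g(r_n)\le M$, and repeat the following steps.

1. Compute a vertex $z\in X_{r_n}$.
2. Select $2N$ independent constraints active at $z$, set $g=0$ in them, and solve the resulting linear system for $p$.
3. Stop if $x(p)$ solves (AVE).

**Proposition 5.1.** *For data in $\mathcal D_\sigma$, under $(H_\sigma)$, this algorithm stops after finitely many iterations with an exact solution.*

*Proof.* This follows from Lemma 2.4 and the last assertion of Theorem 3.2. □

This also justifies the heuristic of [1, Section 5], which solves $(A-D)x=b$ with $D$ the sign matrix of the current point. For small $r$ we have $Dx(p)=|x(p)|$, so the heuristic returns the solution $x(p)$ whenever $A-D$ is invertible.

The tolerance need not tend to zero. For example, $\theta^2$ with $g(r)=r\ln(4N)$ and $\delta=1/2$ satisfies $(H_2)$. The objective value also controls the residual for every $r$.

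**Proposition 5.2.** *Let $z\in C(g)$ satisfy $F_r(z)\le N+\delta$, where $\delta\ge0$ and $\beta:=(N-1)\tau(\lambda)+\delta<1$. Then $x=x(z)$ satisfies*

$$|Ax-|x|-b|\le gw+2r\,\theta^{-1}\Big(\frac{1+\beta}{2}\Big)e.$$

*Proof.* Each pair contributes at least $\theta(\lambda)$ to $F_r$. Hence $2\theta(\min(u_i,v_i)/r)\le N+\delta-(N-1)\theta(\lambda)=1+\beta$ for every $i$. Now use (2). □

The implementation in [1] uses successive linearization, which is a local method. The next result shows that local optimality cannot replace the condition on the objective value. An analogous fact for $\ell_p$ minimization is due to Ge, Jiang and Ye [5].

**Proposition 5.3.** *Let $M=\infty$ and assume (6). Let $p$ be any vertex of $C(0)$ and let $\varepsilon>0$. For small $r$, the program $(P_r)$ has a local minimizer within distance $\varepsilon$ of $p$.*

*Proof.* We may assume that $2\varepsilon$ is smaller than the positive entries of $p$. Since $p$ is a vertex, no other point of $C(0)$ has its support contained in that of $p$. By compactness, there is therefore $c\in(0,\varepsilon]$ with the following property. For small $g$, each $z\in C(g)$ with $\|z-p\|=\varepsilon$ has an entry $z_j\ge c$ outside the support of $p$.

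For such $z$, apply Lemma 2.2 with $p+e_j$ in place of $p$. Together with Lemma 2.1(ii) and (6), this gives

$$F_r(z)-F_r(p^g)\ge\tau(\lambda)-(s(p)+1)\tau(c/r)>0$$

for small $r$. So the minimum of $F_r$ on $C(g)\cap\{\|z-p\|\le\varepsilon\}$ is attained in the open ball. □

## 6 Examples

### 6.1 A Diagonal Equation

Let $A=2I$, $b=e$ and $M\ge1$. The unique solution is $e$, and the relaxed equations are $|u_i-3v_i-1|\le3g$. For $g\le1/4$ and any $\theta$, the minimizer gives $x^r=(1-3g)e$. The error is exactly $3g=\kappa(A)g$.

The explicit constant in [1, Remark 1] equals $1$ in this example. The vector $Ae-\operatorname{sgn}(x)$ in that remark should therefore be replaced by $|A|e+e$.

### 6.2 A Well-Conditioned Equation

The first-order threshold already appears for a well-conditioned matrix. Let $M=\infty$, $\delta=0$, $g(r)=cr$ and

$$A=3I+\frac1N\sum_{i=2}^Ne_ie_1^T,\qquad b=-2e_1.$$

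All singular values of $A$ exceed $2$. The unique solution has $x_1=-1/2$ and $x_i=1/(4N)$ for $i\ge2$.

If $(N-1)\tau(c)<1$, the minimizers converge to this solution by Theorem 3.2. Suppose instead that $(N-1)\tau(c)>1$. The point $p=(e_1,e_1)$ belongs to $C(0)$, and

$$F_r(p^g)\le N+1-(N-1)\tau(c)<N.$$

Along any sequence approaching the solution, $\liminf F_r\ge N$. Hence no limit point gives the solution.

The point $p$ is also a vertex of $C(0)$. By Proposition 5.3, for every $c>0$ there are local minimizers approaching $p$, although $x(p)=0$ is not a solution.

## Conclusion and Perspectives

We have characterized the parameters for which the scheme of [1] converges, both on all solvable data and for almost every right-hand side. For strictly concave $\theta$, $N\ge3$ and $b\ne0$, global minimizers have an error of exactly the order of the relaxation in both settings. The comparison favours exponential smoothing: its worst-case threshold for $g(r)/r$ is $\ln(N-1)$, against $N-2$ for the rational function.

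Proposition 5.3 shows that a guarantee for successive linearization must use more than local optimality. It would be useful to find classes of equations, and starting points, for which that method reaches the constant optimality gap allowed by Corollary 3.3.
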